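# Limits of feature screening with the Kendall–Spearman measure for continuous data

Claude

*Autonomous unpublished manuscript*

## Abstract

Poignard, Naylor, Climente-González and Yamada (2022) proved that screening with the measure $\mathrm{TR}=3\tau-2\rho$ retains every active feature when the signals are at least of order $n^{-\kappa}$, $\kappa<1/2$. This article determines how far their result can be improved for continuous variables with an arbitrary copula. The asymptotically best constant in their exponential bound is $2/9$. Below $n^{-1/2}$, the estimator can be much noisier than the signal, yet it rarely lands near zero. When $1/n\ll\lambda\ll\omega\ll n^{-1/2}$, the worst-case probability that a feature with signal at least $\omega$ falls under the threshold $\lambda$ is asymptotic to $\sqrt{2/(\pi e)}\,\lambda/\omega$. Now suppose that $n^a$ features are active, $\log p=n^b$ with $0<b<1$, each inactive feature is independent of the response, and $O(n)$ features are retained. The critical signal exponent for TR ranking is then $\max\{1-a-b,\min(1/2,1-b)\}$, which exceeds $1/2$ exactly when $a+b<1/2$. In the same setting, the minimax signal level over all procedures is asymptotic to $6\log p/(\pi^2n)$. It is attained by supplementing TR with a jackknife term.

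## 1 INTRODUCTION

Sure independence screening (SIS), introduced by Fan and Lv (2008), reduces a large collection of features by ranking their marginal associations with a response. Model-free versions use Kendall's $\tau$ (Li et al., 2012a), the distance correlation (Li et al., 2012b), kernel embeddings (Balasubramanian et al., 2013) or the projection correlation (Liu et al., 2020). The usual proof shows that each estimate is close to its population value. It therefore requires signals larger than the estimation error, which is of order $n^{-1/2}$.

Poignard et al. (2022) applied this argument to three measures and used them in a two-step knockoff procedure. One of them, the measure $\mathrm{TR}=3\tau-2\rho$ of Lu et al. (2018), has an unusual combination of properties. Under independence its estimator is of order $1/n$, which suggests that the exponent $\kappa$ could be raised from $1/2$ to $1$. Under dependence, TR can vanish while its estimator fluctuates at order $n^{-1/2}$, which suggests that $\kappa$ cannot be raised at all. Neither guess is right in general. Since the estimates are ranked in absolute value, a large fluctuation helps an active feature unless it almost exactly cancels the signal. Screening is thus governed by a small-ball probability.

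Our contributions concern continuous variables and are as follows:

(i) We obtain the asymptotically best constant in the exponential bound for TR.

(ii) We compute, up to a factor $1+o(1)$, the worst-case probability of missing a feature, for signals $o(n^{-1/3})$ and thresholds between $1/n$ and the signal.

(iii) When inactive features are independent of the response, $\log p=o(n)$, and the number of retained features is both $O(n)$ and $p^{o(1)}$, we find the order of the signal that TR ranking needs. Under the same conditions we find the exact signal level that the best procedure needs.

The closest result is Theorem 3.1 of Poignard et al. (2022), which gives a sufficient condition only. We know of no published converse to it, nor of a model-free guarantee for TR beyond $\kappa=1/2$. Several of our ingredients are known. TR coincides with the circular rank correlation of Fisher and Lee (1982), whose degenerate null behaviour is classical; see also Even-Zohar (2020). Moderate deviations of degenerate U-statistics were studied by Eichelsbacher and Schmock (2003) and Drton et al. (2020), and our Proposition 3.3 is a result of that type. Koike and Hofert (2020) computed worst-case variances of other rank correlations. Choudhary and Kuchibhotla (2026) and Schein (2026) treat small-ball problems for Gaussian quadratic forms and for U-statistics. Our question differs in requiring a relative error bound that is uniform over all copulas, including nearly degenerate ones. We obtain it by combining Cramér's change of measure with the Berry–Esseen bound of Chen and Shao (2007).

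Section 2 sets out the framework. Section 3 treats one feature and Section 4 the full screening problem. Section 5 gives the resulting exponents. The tools and proofs are in the Supplementary Material.

## 2 FRAMEWORK

We observe $n$ independent copies of $(Y,X_1,\dots,X_p)$. All marginal distributions are continuous, so that ties, and in particular discrete responses, are outside our scope. The statistics below depend only on ranks. We may therefore take each marginal uniform on $[0,1)$.

For one feature, write the observations of $(X,Y)$ as $\xi_i=(U_i,V_i)$. Let $c(\xi,\xi')=\operatorname{sgn}\{(u-u')(v-v')\}$, with $\operatorname{sgn}0=1$, and put
$$h(\xi_1,\xi_2,\xi_3)=c(\xi_1,\xi_2)\,c(\xi_1,\xi_3)\,c(\xi_2,\xi_3).$$
The estimator $3\widehat\tau_u-2\widehat\rho_u$ of Poignard et al. (2022) equals
$$T=\binom n3^{-1}\sum_{i<j<l}h(\xi_i,\xi_j,\xi_l).$$
Indeed, the symmetrized kernel of $3\widehat\tau_u-2\widehat\rho_u$ is $+1$ on the rank patterns $123,231,312$ and $-1$ on the other three, as is $h$. We write
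$$\theta=\mathbb Eh=\mathrm{TR}(Y,X),\qquad g(\xi)=\mathbb Eh(\xi,\xi_2,\xi_3)-\theta,\qquad \sigma^2=9\,\mathbb Eg(\xi_1)^2 .$$
Thus $\sigma^2$ is the asymptotic variance of $\sqrt n\,T$. A subscript $k$ refers to the feature $X_k$.

Let $\mathcal P(k_0,\omega)$ be the class of distributions for which there is a set $\mathcal S$ of $k_0$ active features such that
$$|\theta_k|\ge\omega\quad(k\in\mathcal S),\qquad X_k\text{ is independent of }Y\quad(k\notin\mathcal S).$$
The first condition is the minimum signal assumption of Poignard et al. (2022). The second makes it meaningful to compare active and inactive ranks. The dependence among features is unrestricted. In our screening counterexamples, $\mathcal S$ is also the set of features on which the conditional distribution of $Y$ depends.

TR ranking returns the set $\widehat{\mathcal S}_0$ of the $s_0$ features with the largest $|T_k|$, with ties broken arbitrarily. All limits are taken as $n\to\infty$. In Section 4 we use the following condition.

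**Assumption 1.** *The sizes satisfy $p\to\infty$, $\log p=o(n)$, $1\le k_0\le s_0=O(n)$ and $\log s_0=o(\log p)$.*

We denote by $\phi$ and $\Phi$ the standard normal density and distribution function, and by $\mathcal N$ a standard normal variable.

## 3 SCREENING ONE FEATURE

### 3.1 The exponential bound

**Theorem 3.1.** *For every copula, $\sigma\le 3/2$ and, for all $n\ge3$ and $\epsilon>0$,*
$$\mathbb P(|T-\theta|\ge\epsilon)\le2\exp\{-\tfrac29(n-3)\epsilon^2\}.$$
*There is a copula with $\theta=0$ and $\sigma=3/2$ for which*
$$\log\mathbb P(|T|\ge\epsilon)=-(\tfrac29+o(1))\,n\epsilon^2$$
*whenever $\epsilon\to0$ and $n\epsilon^2\to\infty$.*

The proof in Poignard et al. (2022) gives the constant $2/243$. Hoeffding's inequality with the exact range of $h$ gives $1/6$. Theorem 3.1 shows that the optimum is $2/9$, so this route cannot go beyond $\kappa=1/2$.

### 3.2 The probability of missing an active feature

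Define the worst-case miss probability
$$m_n(\omega,\lambda)=\sup\{\mathbb P(|T|\le\lambda):\ |\theta|\ge\omega\},$$
where the supremum is over all copulas.

**Theorem 3.2.** *Suppose that $n\lambda\to\infty$, $\liminf\omega/\lambda>1$ and $n\omega^3\to0$. Then*
$$m_n(\omega,\lambda)\sim M_n:=\max_{0<\sigma\le3/2}\mathbb P\big(|\omega+\sigma\mathcal N/\sqrt n|\le\lambda\big).\tag{1}$$
*If moreover $\lambda/\omega\to0$ and $n\omega\lambda\to0$, then*
$$m_n(\omega,\lambda)\sim\frac{2\lambda}{\omega}\,z_*\phi(z_*),\qquad z_*=\max\{1,\tfrac23\omega\sqrt n\}.\tag{2}$$
*In particular, if $1/n\ll\lambda\ll\omega\le\frac32n^{-1/2}$, then*
$$m_n(\omega,\lambda)\sim\sqrt{\frac2{\pi e}}\;\frac\lambda\omega .\tag{3}$$

We make three remarks.

(i) Poignard et al. (2022) take $\lambda$ and $\omega$ both proportional to $n^{-\kappa}$. For $1/2\le\kappa<1$, (1) then stays away from zero. Their theorem therefore cannot be extended with that choice of threshold, even for one feature.

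(ii) With a smaller threshold, (3) does tend to zero. The least favourable copulas have a standard error equal to the signal. A smaller standard error keeps $T$ away from the window $[-\lambda,\lambda]$, while a larger one spreads its distribution too thinly over that window.

(iii) For HSIC with bounded kernels, the asymptotic variance is at most a constant times the signal, because the signal is a squared norm. TR satisfies no such inequality, and this is the source of the polynomial rate in (3).

### 3.3 The level of an inactive feature

**Proposition 3.3.** *Suppose that $X$ and $Y$ are independent, $y\to0$ and $ny\to\infty$. Then*
$$\log\mathbb P(|T|\ge y)=-(\pi^2/6+o(1))\,ny .$$

The natural threshold for $p$ inactive features is consequently
$$\lambda_*=\frac{6\log p}{\pi^2n}.$$

## 4 OPTIMAL SCREENING

We first determine what any procedure can achieve. For one feature, let
$$\widehat g_i=\binom{n-1}2^{-1}\sum_{\substack{j<l\\ j,l\ne i}}h(\xi_i,\xi_j,\xi_l),\qquad J=\frac1n\sum_{i=1}^n\widehat g_i^{\,2},\qquad T^+=\max\{|T|,J/60\}.$$
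The quantity $J-T^2$ is proportional to the jackknife variance estimator of $T$ (Sen, 1960). The score $T^+$ depends only on ranks.

**Theorem 4.1.** *Let Assumption 1 hold and fix $0<\epsilon<1$.*

*(i) If $\omega\le(1-\epsilon)\lambda_*$, then every procedure $\widehat{\mathcal S}$ returning at most $s_0$ features satisfies*
$$\inf_{\mathcal P(k_0,\omega)}\mathbb P(\mathcal S\subseteq\widehat{\mathcal S})\to0 .$$

*(ii) If $\omega\ge(1+\epsilon)\lambda_*$, then*
$$\inf_{\mathcal P(k_0,\omega)}\mathbb P\Big(\min_{k\in\mathcal S}T_k^+>\max_{k\notin\mathcal S}T_k^+\Big)\to1 .$$

TR ranking itself has a different boundary. Put
$$\ell_n=\log\Big(2+\frac{k_0\log p}{\sqrt n}\Big),\qquad r_n=\min\Big\{\frac{k_0\log p}{n},\ \frac{\log p}{n}+\sqrt{\frac{\ell_n}{n}}\Big\}.$$

**Theorem 4.2.** *Let Assumption 1 hold.*

*(i) If $\omega/r_n\to\infty$, then $\inf_{\mathcal P(k_0,\omega)}\mathbb P(\mathcal S\subseteq\widehat{\mathcal S}_0)\to1$.*

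*(ii) If $\omega/r_n\to0$, then $\inf_{\mathcal P(k_0,\omega)}\mathbb P(\mathcal S\subseteq\widehat{\mathcal S}_0)\to0$.*

*(iii) Suppose that $k_0\to\infty$, $n\omega^2\to0$ and $k_0\log p/(n\omega)\to\nu\in(0,\infty)$. Let*
$$c_*=\frac6{\pi^2}\sqrt{\frac2{\pi e}}\approx0.294 .$$
*Then*
$$\sup_{\mathcal P(k_0,\omega)}\mathbb E\operatorname{card}(\mathcal S\setminus\widehat{\mathcal S}_0)\to c_*\nu .$$
*Along a suitable sequence of distributions in the class, $\operatorname{card}(\mathcal S\setminus\widehat{\mathcal S}_0)$ converges in law to a Poisson variable with mean $c_*\nu$.*

Two comments are in order.

(i) Below the root-$n$ level, the required signal is linear in the number of active features. Theorem 4.1 shows that this cost comes from the statistic and can be removed.

(ii) Outside the regime of part (iii), Theorem 4.2 gives the order of the boundary. We do not determine its constant.

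## 5 APPLICATIONS

Let $k_0=\lceil n^a\rceil$, $\log p\sim n^b$ and $\omega=n^{-\kappa}$, with $0\le a\le1$, $0<b<1$ and $k_0\le s_0=O(n)$. By Theorems 4.1 and 4.2, sure screening holds uniformly over $\mathcal P(k_0,\omega)$ for $\kappa$ below the exponent in the following table. For $\kappa$ above it, the worst-case success probability tends to zero.

| Regime | TR ranking | Best procedure, attained by $T^+$ |
|---|---|---|
| $a+b<1/2$ | $1-a-b$ | $1-b$ |
| $a+b\ge1/2$, $b\le1/2$ | $1/2$ | $1-b$ |
| $b>1/2$ | $1-b$ | $1-b$ |

The false discovery guarantee of Poignard et al. (2022, Theorem 4.2) is conditional on the event $\{\mathcal S\subseteq\widehat{\mathcal S}_0\}$ in the first step. Taking $n$ to be the size of the first subsample, the table shows when that event has probability tending to one over our class. We make no claim about the power of the subsequent knockoff step.

# Supplementary Material

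Section A states the published results that we use. Section B contains three lemmas, followed by the proofs of the main results. The symbols $C$ and $c$ denote positive absolute constants that may change from line to line.

## A U-STATISTIC TOOLKIT

Let $U_n(f)$ denote the U-statistic with symmetric kernel $f$. A kernel is *canonical* if its integral in any one argument vanishes. Besides the inequalities of Hoeffding, Bernstein, Chernoff and McDiarmid, we use four results.

**(T1)** (Arcones and Giné, 1993, Proposition 2.3.) If $f$ is bounded and canonical of degree $m\in\{2,3\}$, then for $y>0$,
$$\mathbb P(|U_n(f)|\ge y)\le C\exp\Big\{-\frac{c\,n\,y^{2/m}}{\|f\|_2^{2/m}+(\|f\|_\infty\,y^{1/m})^{2/(m+1)}}\Big\}.$$

**(T2)** (Chen and Shao, 2007, Theorem 3.1.) Let $T$ be a U-statistic of degree three whose kernel is bounded by one, with $\theta$ and $\sigma>0$ defined as in Section 2. Under any sampling distribution,
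$$\sup_x\big|\mathbb P\{\sqrt n(T-\theta)/\sigma\le x\}-\Phi(x)\big|\le\frac{C}{\sigma\sqrt n}.$$
Here we have simplified their bound using $\mathbb E|g|^3\le C\sigma^2$.

**(T3)** (Cramér's theorem for independent summands; see Chen et al., 2013.) Let $Z_1,\dots,Z_n$ be independent and centred, with $|Z_i|\le\delta\le1$ and $\sum_i\mathbb EZ_i^2=1$. Uniformly for $0\le x\le\delta^{-1/3}$,
$$\mathbb P\Big(\sum_iZ_i\ge x\Big)=\{1-\Phi(x)\}\{1+O((1+x^3)\delta)\}.$$

**(T4)** (Dembo and Zeitouni, 1998, Theorem 3.7.1.) Let $\bar e$ be the mean of $n$ i.i.d. bounded, centred vectors with identity covariance, from a fixed distribution. If $y\to0$ and $ny\to\infty$, then $\bar e/\sqrt y$ satisfies a large deviation principle with speed $ny$ and rate $\|x\|^2/2$.

Hoeffding's decomposition reads
$$T=\theta+L+R,\qquad L=\frac3n\sum_ig(\xi_i),\qquad R=3U_n(h_2)+U_n(h_3),$$
where $h_2$ and $h_3$ are canonical and bounded by $8$. By (T1) and the boundedness of $R$,
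$$\mathbb P(|R|\ge y)\le Ce^{-cny}.\tag{4}$$
Applying Bernstein's inequality to $L$, we deduce
$$\mathbb P(|T-\theta|\ge y)\le C\exp\big(-c\min\{ny^2/\sigma^2,\ ny\}\big).\tag{5}$$
We also need an elementary Gaussian estimate. For $z\ge0$ and $w>0$,
$$\int_z^{z+w}\phi=e^{-z^2/2}I(z,w),\qquad I(z,w):=\int_{-w}^0e^{zy}\phi(y)\,dy\ge c\min\Big\{w,\frac1{1+z}\Big\}.\tag{6}$$

## B Proofs

Let $\psi(x)=1-2(x-\lfloor x\rfloor)$ for noninteger $x$, and $\psi(x)=0$ otherwise. Define
$$Q(\xi,\xi')=\psi(u-u')\psi(v-v'),\qquad G(\xi)=\mathbb EQ(\xi,\xi_1).$$
Since $\int_0^1\psi^2=1/3$, we have $|G|\le1/3$. The Fourier series $\psi(x)=\sum_{j\ge1}2\sin(2\pi jx)/(\pi j)$ gives, in $L^2$,
$$Q(\xi,\xi')=\frac2{\pi^2}\sum_{j,l\ge1}\frac{\cos2\pi\{j(u-u')-l(v-v')\}-\cos2\pi\{j(u-u')+l(v-v')\}}{jl}.\tag{7}$$

**Lemma B.1.** *For every copula, $\theta=3\,\mathbb EG(\xi_1)$ and $g=2(G-\theta/3)$. Under independence, $G=0$ and $h_2=Q$.*

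*Proof.* For distinct $u_1,u_2,u_3$, the sum $\psi(u_2-u_1)+\psi(u_3-u_2)+\psi(u_1-u_3)$ equals $+1$ if the points are in increasing cyclic order, and $-1$ otherwise. Hence $h$ is almost surely the product of this sum and the corresponding sum in the $v_i$.

Expanding the product gives $Q(\xi_1,\xi_2)+Q(\xi_2,\xi_3)+Q(\xi_3,\xi_1)$ and six cross terms. In each cross term, two of the three observations appear in only one factor. Integrating either of them gives zero, since the marginals are uniform. Thus $\mathbb E[h\mid\xi_1]=2G(\xi_1)+\mathbb EG$, which proves the first assertions.

Under independence, integrating the observation shared by the two factors also gives zero, and $G=0$. Therefore $\mathbb E[h\mid\xi_1,\xi_2]=Q(\xi_1,\xi_2)$. □

**Lemma B.2.** *(i) For small $\omega>0$ and every $\sigma^2\in[4\omega,\,9/4-7\omega^2]$, there is a copula with $\theta=\omega$ and asymptotic variance $\sigma^2$.*

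*(ii) Let $\alpha,\beta\ge0$ with $\alpha+\beta\le1/2$. The copula with density*
$$f_{\alpha,\beta}(u,v)=1+2\alpha\cos2\pi(u-v)+2\beta\cos2\pi(u+v)$$
*satisfies $|g|\le C(\alpha+\beta)$, $\mathbb E[g(U,V)\mid V]=0$ and*
$$\theta=\frac6{\pi^2}(\alpha^2-\beta^2),\qquad\sigma^2=\frac{72}{\pi^4}(\alpha^2+\beta^2)-4\theta^2 .$$

*Proof.* (i) For $x\in[0,1]$ put $q=(1+x)/2$. Let $C_x$ be the copula for which $V=U$ when $U<q$, and $V=1+q-U$ otherwise. Two points are discordant exactly when both lie in the second block. Writing $e_i=+1$ in the first block and $e_i=-1$ in the second, we obtain
$$h=\tfrac12(e_1+e_2+e_3-e_1e_2e_3).\tag{8}$$
Since $\mathbb Ee_i=x$, it follows that
$$\theta_x=(3x-x^3)/2,\qquad\sigma_x^2=\tfrac94(1-x^2)^3 .$$

Now consider the mixture $\mu C_x+(1-\mu)\Pi$, where $\Pi$ is the independence copula. Its function $G$ equals $\mu G_x$, and $G_x$ has mean zero under $\Pi$. Lemma B.1 gives $\theta=\mu^2\theta_x$ and $\sigma^2\le4\mu^2$.

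For $\mu\in[\sqrt\omega,1]$, choose $x=x(\mu)$ with $\theta_x=\omega/\mu^2$. Both $x$ and, by dominated convergence, $\sigma^2$ are continuous in $\mu$. At $\mu=\sqrt\omega$ we have $\sigma^2\le4\omega$. At $\mu=1$ we have $x\le\omega$, so $\sigma^2\ge9/4-7\omega^2$. The intermediate value theorem concludes.

(ii) Write $A=\cos2\pi(u-v)$ and $B=\cos2\pi(u+v)$. By (7), $G=(2/\pi^2)(\alpha A-\beta B)$. For every $v$,
$$\int_0^1(\alpha A-\beta B)(1+2\alpha A+2\beta B)\,du=\alpha^2-\beta^2 .$$
This gives $\theta$ and the conditional mean. All cubic monomials in $A,B$ integrate to zero, because the shift $u\mapsto u+1/2$ changes both signs. Hence $\mathbb EG^2=2(\alpha^2+\beta^2)/\pi^4$. The formula for $\sigma^2=36\operatorname{Var}G$ follows. □

The next lemma allows the copula to depend on $n$ and $\sigma$ to tend to zero.

**Lemma B.3.** *Suppose that $\sigma>0$ and $\Delta:=\theta-\lambda>0$, and put $z=\Delta\sqrt n/\sigma$. If $n\lambda\to\infty$, $n\Delta\to\infty$ and $z^4=o(n\Delta)$, then*
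$$\mathbb P(|T|\le\lambda)\sim\mathbb P\big(|\theta+\sigma\mathcal N/\sqrt n|\le\lambda\big).$$

*Proof.* Put $w=2\lambda\sqrt n/\sigma$ and $I=I(z,w)$. The Gaussian probability is $e^{-z^2/2}I$. Since $1/(\sigma\sqrt n)=z/(n\Delta)$, (6) yields
$$\frac1{\sigma\sqrt n\,I}\le C\Big\{\frac1{n\lambda}+\frac{z(1+z)}{n\Delta}\Big\}\to0.\tag{9}$$

*Change of measure.* Let $\zeta=3g$, so that $|\zeta|\le6$ and $\mathbb E\zeta^2=\sigma^2$. Put $\eta=\Delta/\sigma^2=z^2/(n\Delta)$. Then $\eta\to0$, $\eta z^2\to0$ and $\eta^2\sigma^2=z^2/n$.

Let $\mathbb P_\eta$ be the sampling distribution under which each observation has density $f=e^{-\eta\zeta-K}$ relative to the original one. A Taylor expansion gives
$$nK=\tfrac12z^2+o(1),\qquad f=1-\eta\zeta+O(\eta^2\zeta^2+\eta^2\sigma^2),\qquad\|f-1\|_2=O(\eta\sigma).$$
Let $\theta_\eta,g_\eta,\sigma_\eta$ be the parameters of $h$ under $\mathbb P_\eta$. Expanding the product of three densities,
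$$\theta_\eta=\theta+\mathbb E[\zeta f]+O(\|f-1\|_2^2)=\theta-\eta\sigma^2+O(\eta^2\sigma^2)=\lambda+O(z^2/n).$$
Also $g_\eta-g$ equals a constant plus a function bounded by $C\eta\sigma$. Hence $\sigma_\eta=\sigma(1+O(\eta))$.

Set $D=\sqrt n(T-\lambda)/\sigma$. By (T2), the law of $D$ under $\mathbb P_\eta$ is within Kolmogorov distance $C/(\sigma\sqrt n)$ of a normal law. This normal law has mean $O(z^3/(n\Delta))=o(1)$ and variance $1+o(1)$.

The event $\mathcal A=\{|T|\le\lambda\}$ is $\{-w\le D\le0\}$. The function $e^{zy}\mathbf 1_{[-w,0]}(y)$ has total variation $2$, so (9) gives
$$\mathbb E_\eta[e^{zD}\mathbf 1_{\mathcal A}]\sim I.\tag{10}$$
Here the approximating normal density may be replaced by $\phi$. Their ratio tends to one on each interval $[-H,0]$ with $H\ge1$. If $w>H$, the remaining part of either integral is at most $e^{-zH}$ times a normal tail, whereas $I\ge c/(1+z)$. Its relative contribution therefore vanishes as $H\to\infty$.

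*The remainder.* Let $\mathcal B=\{n|R|\le r\}$, with $r=C_1\{z^2+\log(2+\sigma\sqrt n)\}$. By the Cauchy–Schwarz inequality,
$$\mathbb P_\eta(\mathcal B^c)\le(\mathbb Ef^2)^{n/2}\,\mathbb P(\mathcal B^c)^{1/2}\le e^{Cz^2}\,\mathbb P(\mathcal B^c)^{1/2}.$$
For a large enough constant $C_1$, (4) and (9) then give
$$\mathbb P(\mathcal B^c)+\mathbb P_\eta(\mathcal B^c)\le\frac{Ce^{-z^2}}{2+\sigma\sqrt n}=o(e^{-z^2/2}I).\tag{11}$$
Moreover,
$$\eta r=\frac{C_1}{n\Delta}\Big\{z^4+z^2\log\Big(2+\frac{n\Delta}z\Big)\Big\}\to0 .$$
Finally, $\eta\sum_i\zeta(\xi_i)=\eta nL=zD-z^2-\eta nR$. Consequently
$$\mathbb P(\mathcal A\cap\mathcal B)=\mathbb E_\eta\big[e^{\eta nL+nK}\mathbf 1_{\mathcal A\cap\mathcal B}\big]\sim e^{-z^2/2}\,\mathbb E_\eta\big[e^{zD}\mathbf 1_{\mathcal A\cap\mathcal B}\big].$$
Since $e^{zD}\le1$ on $\mathcal A$, the result follows from (10) and (11). □

### Proof of Theorem 3.1

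*Proof.* We use the switching identity for two-graphs (Seidel, 1976). Fix two points $\xi,\xi'$ and put $x_j=c(\xi,\xi_j)c(\xi',\xi_j)\in\{\pm1\}$. Then
$$h(\xi',\xi_j,\xi_l)=h(\xi,\xi_j,\xi_l)\,x_jx_l .$$
Among $n-1$ observations, at most $(n-1)^2/4$ pairs have $x_j\ne x_l$. Replacing one observation therefore changes $T$ by at most $3(n-1)/\{n(n-2)\}$. McDiarmid's inequality gives the exponential bound, since $n(n-2)^2/(n-1)^2\ge n-3$.

The same identity gives $|g(\xi)-g(\xi')|\le2\,\mathbb P(x_1\ne x_2)\le1$. Thus $\operatorname{Var}g\le1/4$ and $\sigma\le3/2$.

For the copula $C_0$ of Lemma B.2, we have $\theta=0$ and $\sigma=3/2$. By (8), $T=(3\bar e-\bar e^3)/2+O(1/n)$, where $\bar e$ is a mean of independent symmetric signs. The event $\{|T|\ge\epsilon\}$ therefore lies between two events of the form $\{|\bar e|\ge(2/3+o(1))\epsilon\}$. The last assertion follows from (T4). □

### Proof of Theorem 3.2

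*Proof.* Put $\Delta_0=\omega-\lambda\asymp\omega$, $N=n\Delta_0\to\infty$ and $z_0=\max\{1,\frac23\Delta_0\sqrt n\}$. The condition $n\omega^3\to0$ implies $z_0^4=o(N)$. Taking $\sigma=\Delta_0\sqrt n/z_0\le3/2$ in (1) and using (6), we get
$$\log(1/M_n)\le C(z_0^2+\log N)=o(\sqrt N).$$
We may thus choose $H_n$ such that $1+\log(1/M_n)=o(H_n^2)$ and $H_n^2=o(\sqrt N)$.

*Upper bound.* Consider any sequence of copulas with $|\theta|\ge\omega$. Reflecting $X$ if necessary, assume $\theta\ge\omega$. Let $z=(\theta-\lambda)\sqrt n/\sigma$, with $z=\infty$ if $\sigma=0$.

If $z>H_n$, then (5) gives $\mathbb P(|T|\le\lambda)\le Ce^{-cH_n^2}=o(M_n)$. If $z\le H_n$, Lemma B.3 applies. Its Gaussian probability is decreasing in $\theta\ge0$, and $\sigma\le3/2$ by Theorem 3.1. Hence $\mathbb P(|T|\le\lambda)\le(1+o(1))M_n$.

*Lower bound.* Let $\sigma_\circ$ attain the maximum in (1), and put $z_\circ=\Delta_0\sqrt n/\sigma_\circ$. Since $M_n\le e^{-z_\circ^2/2}$, eventually $z_\circ\le H_n$. Therefore $\sigma_\circ^2=\Delta_0N/z_\circ^2\gg\omega$.

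Lemma B.2(i) provides a copula with $\theta=\omega$ and $\sigma^2=\min\{\sigma_\circ^2,\,9/4-7\omega^2\}$. Replacing $\sigma_\circ$ by $\sigma$ changes the Gaussian density on $[-\lambda,\lambda]$ by a factor $\exp\{O(\omega^2+n\omega^4)\}\to1$. Lemma B.3 now gives $\mathbb P(|T|\le\lambda)\sim M_n$, which proves (1).

*Evaluation.* At $x\in[-\lambda,\lambda]$, the density of $\omega+\sigma\mathcal N/\sqrt n$ is $z_x\phi(z_x)/(\omega-x)$, where $z_x=(\omega-x)\sqrt n/\sigma$. The function $z\phi(z)$ increases up to $z=1$ and then decreases. Hence
$$M_n\le\frac{2\lambda}{\omega-\lambda}\,z_0\phi(z_0).\tag{12}$$
Under the additional conditions, $z_0\phi(z_0)\sim z_*\phi(z_*)$. Conversely, the choice $\sigma=\omega\sqrt n/z_*$ gives $z_x\phi(z_x)\sim z_*\phi(z_*)$ uniformly in $x$. This proves (2), and (3) is the case $z_*=1$. □

### Proof of Proposition 3.3

*Proof.* By Lemma B.1, $T=3U_n(Q)+U_n(h_3)$. Let $Q_d$ be the part of (7) with $j,l\le d$, and fix $0<\delta<1/4$.

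The kernel $Q-Q_d$ is bounded and canonical, and its $L^2$ norm tends to zero as $d\to\infty$. Apply (T1) to this kernel and to $h_3$. Since $y\to0$, there is a fixed $d$ such that, for large $n$,
$$\mathbb P(|T-3U_n(Q_d)|\ge\delta y)\le Ce^{-4ny}.$$

By (7), $3Q_d(\xi,\xi')=\sum_i\gamma_ie_i(\xi)e_i(\xi')$. The $e_i$ are the centred orthonormal functions $\sqrt2\cos2\pi(ju\pm lv)$ and $\sqrt2\sin2\pi(ju\pm lv)$, and the coefficients are $\gamma_i=\mp3/(\pi^2jl)$. Thus
$$3U_n(Q_d)=\sum_i\gamma_i\bar e_i^{\,2}+O(1/n).$$
The infimum of $\|x\|^2/2$ subject to $|\sum_i\gamma_ix_i^2|\ge1$ is $1/(2\max_i|\gamma_i|)=\pi^2/6$. By (T4),
$$\log\mathbb P\{|3U_n(Q_d)|\ge(1\pm\delta)y\}\sim-(1\pm\delta)\tfrac{\pi^2}6ny .$$
The term $Ce^{-4ny}$ is negligible in comparison. Letting $\delta\to0$ concludes. □

In the remaining proofs, $t=\log p$. A *product model* is a distribution in which:

- the active features are conditionally i.i.d. given $Y$, each with copula density $f_{\alpha,\beta}$;
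- the inactive features are uniform and independent of all other variables.

### Proof of Theorem 4.1

*Proof.* (i) Take the product model with $\beta=0$ and $\alpha^2=(1-\epsilon)t/n$, so that $\theta=(1-\epsilon)\lambda_*$. Let the active set be $\{1,\dots,k_0-1,K\}$, with $K$ uniform on $\{k_0,\dots,p\}$.

Let $\mathbb P_0$ be the distribution in which only the first $k_0-1$ features are active. Given $K=k$, the likelihood ratio relative to $\mathbb P_0$ is $\Lambda_k=\prod_if_{\alpha,0}(X_{ik},Y_i)$. Under the alternative, $\log\Lambda_K$ has mean $n\alpha^2(1+O(\alpha))=(1-\epsilon+o(1))t$ and variance $O(t)$. Hence $\Lambda_K\le p^{1-\epsilon/2}$ with probability tending to one.

Changing measure on this event, we find for any possibly randomized procedure
$$\mathbb P(K\in\widehat{\mathcal S})\le o(1)+\frac{p^{1-\epsilon/2}}{p-k_0+1}\,\mathbb E_0\operatorname{card}(\widehat{\mathcal S})\to0 .$$
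The worst-case success probability is at most this average.

(ii) For one feature, put $\bar g=g+\theta$ and $E=n^{-1}\sum_i\{\widehat g_i-\bar g(\xi_i)\}^2$. Given $\xi_i$, the quantity $\widehat g_i$ is a U-statistic of degree two with mean $\bar g(\xi_i)$. For $n\ge4$, Hoeffding's inequality gives
$$\mathbb P(|\widehat g_i-\bar g(\xi_i)|\ge y)\le2e^{-ny^2/8}.$$
Integrating this bound and applying Jensen's inequality, we get $\mathbb Ee^{nE/16}\le3$. With probability at least $1-3/p$, therefore, $E_k<32t/n$ for every $k$. We work on this event.

Put $\lambda=(1+\epsilon/2)\lambda_*$. For an inactive feature, $\bar g=0$, so $J_k/60=E_k/60<\lambda_*$. By Proposition 3.3 and a union bound, every inactive score is at most $\lambda$ with probability tending to one.

For an active feature there are two cases.

First, suppose that $\mathbb E\bar g^2\ge600t/n$. By Chernoff's bound, $n^{-1}\sum_i\bar g(\xi_i)^2\ge300t/n$ except with probability $p^{-75}$. The triangle inequality then gives
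$$\frac{J_k}{60}\ge\frac{(\sqrt{300}-\sqrt{32})^2}{60}\,\frac tn>\frac{2t}n>\lambda .$$

Otherwise $\sigma^2\le5400t/n$. Inequality (5) with $y=\epsilon\lambda_*/2$ gives $\mathbb P(|T_k|\le\lambda)\le Cp^{-c\epsilon^2}$.

Since $k_0=p^{o(1)}$, a union bound over the active features concludes. □

### Proof of Theorem 4.2

*Proof.* We first locate the cutoff of the ranking. Fix $0<\delta<1$. By Proposition 3.3, with probability $1-p^{-\delta+o(1)}$, no inactive feature has $|T_k|>(1+\delta)\lambda_*$. As $k_0\le s_0$, on this event
$$\mathcal S\setminus\widehat{\mathcal S}_0\subseteq\{k\in\mathcal S:|T_k|\le(1+\delta)\lambda_*\}.\tag{13}$$

In a product model, the inactive statistics are i.i.d. Indeed, they are independent given the responses, and their conditional law is that of $T$ on a uniform permutation. The number of them exceeding $(1-\delta)\lambda_*$ in absolute value is binomial with mean $p^{\delta+o(1)}\gg s_0$. With probability tending to one, therefore,
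$$\{k\in\mathcal S:|T_k|\le(1-\delta)\lambda_*\}\subseteq\mathcal S\setminus\widehat{\mathcal S}_0.\tag{14}$$

*Part (i).* Put $\lambda=2\lambda_*$, which is $o(\omega)$. By (13), it suffices to show that $k_0\,m_n(\omega,\lambda)\to0$. We argue along subsequences.

If $n\omega^2\ge40\log n$, Theorem 3.1 gives $m_n\le2e^{-(n-3)\omega^2/18}=O(n^{-2})$, which suffices.

Otherwise Theorem 3.2 and (12) apply. If $r_n=k_0t/n$, they give $k_0m_n\le Ck_0\lambda/\omega\to0$. If $r_n$ equals its second term, then $n\omega^2/\ell_n\to\infty$, and they give
$$k_0m_n\le Ck_0\lambda\sqrt n\,e^{-n\omega^2/18}\le Ce^{\ell_n-n\omega^2/18}\to0 .$$

*A construction.* Assumption 1 implies $\ell_n=o(t)$ and $\ell_n=O(\log n)$. Let $\theta$ be any sequence with $\theta\gg t/n$ and $n\theta^2=o(\ell_n)$. Put
$$\varsigma=\min\{1/4,\ \theta\sqrt n\},\qquad z=\theta\sqrt n/\varsigma\ge1 .$$
Choose $\alpha,\beta\ge0$ such that
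$$\frac6{\pi^2}(\alpha^2-\beta^2)=\theta,\qquad\frac{72}{\pi^4}(\alpha^2+\beta^2)=\varsigma^2 .$$
This is possible because $\varsigma^2\gg\theta$. Also $\alpha+\beta\le1/2$, because $\varsigma\le1/4$. Consider the corresponding product model.

Given the responses, the linear terms $L_k$, $k\in\mathcal S$, are i.i.d. By Lemma B.2(ii), each is an average of independent centred variables bounded by $C\varsigma$. Write $\widehat\sigma^2/n$ for their conditional variance. Then $\widehat\sigma^2$ is an average of $n$ i.i.d. terms bounded by $C\varsigma^2$, with mean $\varsigma^2-4\theta^2\sim\varsigma^2$. Hence $\widehat\sigma/\varsigma\to1$ in probability.

Fix $\gamma>0$, let $\lambda=\gamma\lambda_*=o(\theta)$, and put $x_\pm=(\theta\pm\lambda)\sqrt n/\widehat\sigma$. Apply (T3) conditionally at both endpoints, with summands bounded by $C/\sqrt n$. We obtain
$$q_\gamma:=\mathbb P(|\theta+L_k|\le\lambda\mid Y_1,\dots,Y_n)=(1+o_{\mathbb P}(1))\int_{x_-}^{x_+}\phi .\tag{15}$$
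To check the relative error, note that the absolute error is $O(z^2\phi(x_-)/\sqrt n)$. By (6), the integral is at least $c\,\phi(x_-)\min\{\lambda\sqrt n/\varsigma,\,1/z\}$. Their ratio is $O(z^2/t+z^3/\sqrt n)$, which tends to zero since $z^2\le1+16n\theta^2=1+o(\ell_n)$.

Let $N_\gamma$ count the active features with $|\theta+L_k|\le\gamma\lambda_*$. Conditionally on the responses, $N_\gamma$ is binomial with parameters $k_0$ and $q_\gamma$. By (4) and $\log k_0=o(t)$, we have $\max_{k\in\mathcal S}|R_k|\le\delta\lambda_*$ with probability tending to one. Together with (13) and (14), this shows that for each $0<\delta<1/2$,
$$\mathbb P\big\{N_{1-2\delta}\le\operatorname{card}(\mathcal S\setminus\widehat{\mathcal S}_0)\le N_{1+2\delta}\big\}\to1.\tag{16}$$

*Part (ii).* Along a subsequence on which $r_n=O(t/n)$, the claim follows from Theorem 4.1(i). We may thus assume $r_n\gg t/n$. Choose $\theta$ with
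$$\max\{\omega,t/n\}\ll\theta\ll r_n .$$
Then $k_0t/(n\theta)\to\infty$ and $n\theta^2=o(\ell_n)$, so the construction applies and belongs to $\mathcal P(k_0,\omega)$. By (15), with probability tending to one,
$$k_0q_{1/2}\ge c\,\frac{k_0t}{\varsigma\sqrt n}\,e^{-z^2}.$$
When $z=1$, the right side is of order $k_0t/(n\theta)\to\infty$. Along a subsequence with $z>1$, we have $\varsigma=1/4$ and $1<z^2=o(\ell_n)$. Then $\ell_n\to\infty$, and the right side is at least $c(e^{\ell_n}-2)e^{-z^2}\to\infty$.

In both cases $N_{1/2}\to\infty$ in probability. The claim follows from (16).

*Part (iii).* Since $k_0\to\infty$, we have $\omega\gg t/n$. By (13) and (3), uniformly over the class,
$$\mathbb E\operatorname{card}(\mathcal S\setminus\widehat{\mathcal S}_0)\le k_0\,m_n(\omega,(1+\delta)\lambda_*)+k_0p^{-\delta+o(1)}\to(1+\delta)c_*\nu .$$

Now use the construction with $\theta=\omega$. Here $z=1$ eventually, so (15) gives
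$$k_0q_\gamma=(1+o_{\mathbb P}(1))\,2\phi(1)\,\gamma\,\frac{k_0\lambda_*}\omega\to\gamma c_*\nu$$
in probability. Thus $N_\gamma$ converges in law to a Poisson variable with mean $\gamma c_*\nu$. Letting $\delta\to0$ in (16) proves the Poisson limit for the number of missed features. Fatou's lemma then supplies the lower bound $c_*\nu$ on its limiting expectation, which matches the upper bound as $\delta\to0$. □
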